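# Dimension reduced kernel estimation of a distribution function under an arbitrary known missingness mechanism

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hu, Follmann & Qin (2011) gave a normal limit for a dimension reduced kernel estimator when responses go missing independently, with selection probabilities bounded away from zero. They left normality for survey data open. We allow any known ignorable mechanism and condition on the covariates. One number computed from the mechanism determines the minimax mean squared error, among all estimators, within a factor of 11. Whenever this number permits root-$n$ estimation, a reweighted kernel estimator achieves that rate for every working index. With tuned weights, the studentized estimator is asymptotically normal if the index is asymptotically sufficient and the response is nondegenerate. Such an index can be constructed for any Hölder conditional distribution and i.i.d. compactly supported covariates. We also find the exact minimax bound for squared error over certain slowly shrinking neighborhoods. The estimator attains it outside an event of vanishing probability, and it can exceed the classical efficiency bound.

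**Keywords:** dependent missingness; dimension reduction; distribution function; efficiency bound; kernel regression; survey sampling

## 1 Introduction

Responses often go missing together. Surveys fix the sample size or balance the sample, and dropout in a trial may be driven by unobserved features of a clinic. We ask how much of the theory for independent missingness survives such dependence.

The data are $(x_i,\delta_i,\delta_iY_i)$, $i=1,\dots,N$, and $s=\{i:\delta_i=1\}$ is the observed set. We condition on the covariates. The $Y_i$ are independent with distribution functions $Q(\cdot|x_i)$. The set $s$ is independent of the responses, and its law, the *mechanism*, is known and may depend on all the covariates. Write $\pi_i=\Pr(\delta_i=1)$, and let $n\to\infty$ satisfy $E|s|\le n\le N$. For a given $y$ put

$$I_i=1\{Y_i\le y\},\qquad q_i=Q(y|x_i),\qquad \sigma_i^2=q_i(1-q_i),\qquad \bar F=N^{-1}\sum_iq_i .$$

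The target $\bar F$ is the distribution function, at $y$, of the response of a randomly chosen unit. All quantities may change with $N$. Section 4 passes to $F(y)=E\,Q(y|X)$ for i.i.d. covariates.

Hu et al. (2011) smooth the $I_i$ along a scalar working index, with weights $\delta_i/\pi_i$. Their Theorem 1 on this kernel dimension reduction (KDR) estimator assumes independent $\delta_i$, lower bounds on the selection probability and the covariate density, and a smooth link. For a sufficient index, its variance is the bound of Robins, Rotnitzky & Zhao (1994) and Hahn (1998).

Later work admits particular kinds of dependence. Boistard, Lopuhaä & Ruiz-Gazen (2017) and Han & Wellner (2021) obtain functional limits, assuming a central limit theorem for Horvitz–Thompson means. Such a theorem is available for strongly Rayleigh designs (arXiv:2612.29917, Theorem A.9). An, Dagdoug, Haziza & Tillé (2026) reach the bound of Godambe & Joshi (1965) with cross-fitted learners, under structural conditions on the design. Armstrong (2022) shows that the classical bound remains a lower bound under general assignment rules. These results do not characterize the mechanisms that allow root-$n$ estimation, or give the attainable variance for each of them.

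We answer both questions. Our measure of imbalance is the semidefinite criterion of Chen, Valiant & Valiant (2020), who use it to approximate the best worst-case error among weighted averages. We compare with all estimators, and obtain normality and a sharp constant. Minimax linear and balancing weights (Donoho, 1994; Hirshberg & Wager, 2021) are also related. They maximize the bias for the realized sample, which calls for a small regression class. Here the maximum is taken after averaging over the mechanism, and it ranges over all bounded regressions.

Section 2 defines the estimator, Section 3 states the theorems, and Section 4 applies them. Section 5 discusses their limits. Proofs are in the appendix.

## 2 Methodology

A *weight system* is a real vector $w=w(s)$ with $w_i=0$ for $i\notin s$. Write $u=w-\mathbf 1$, and let $\mathcal E$ be the set of $N\times N$ correlation matrices. Define

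$$\alpha(w)=\frac n{N^2}E\sum_iw_i^2,\qquad \beta(w)=\frac n{N^2}\max_{\Sigma\in\mathcal E}E(u^T\Sigma u),\qquad V(\lambda)=\min_w\{\alpha(w)+\lambda\beta(w)\}. \tag{1}$$

Let $w^\lambda$ be the minimizer, which is almost surely unique by strict convexity. It involves neither the responses nor $y$. By (A.2) below, its entries on $s$ are $\lambda(\mathrm{Id}+\lambda\Sigma_{ss})^{-1}(\Sigma\mathbf 1)_s$ for one least favorable $\Sigma\in\mathcal E$.

Given an integer $k\ge1$, choose $\lambda$ to minimize $\lambda\beta(w^\lambda)$ over $\{2^{-k},2^{-k-1},\dots,2^{-2k+1}\}$. We call the resulting $w^\lambda$ the *tuned weights*, and set

$$\epsilon=k^{1/4}\lambda^{1/2},\qquad\text{so that}\qquad 2^{-k}\le\epsilon\le k^{1/4}2^{-k/2}. \tag{2}$$

A *smoother* is a symmetric nonnegative matrix $W$ with unit row sums, determined by the covariates. Its effective bandwidth is $b=(N\max_{i,j}W_{ij})^{-1}\le1$. The estimator is

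$$r_i=\sum_jW_{ij}w_j,\qquad \widehat Q_i=\frac{\sum_jW_{ij}w_jI_j}{\max(r_i,1/2)},\qquad \widehat F=N^{-1}\sum_i\widehat Q_i . \tag{3}$$

The basic smoother is the *rank kernel*. Let $R_i$ be the rank of the index $S_i=S(x_i)$, with ties broken by label. Let $K$ be bounded, even, nonnegative, supported in $[-1,1]$ and bounded away from zero near $0$. For $0<h\le1$ put $K_h(l)=K\{l/(Nh)\}/\sum_{m\in\mathbb Z}K\{m/(Nh)\}$ and

$$W_{ij}=K_h(R_i-R_j)+K_h(R_i+R_j-1)+K_h(2N+1-R_i-R_j).$$

The last two terms reflect the kernel at the ends, and $b$ is at least a constant times $h$. With $w_i=\delta_i/\pi_i$, (3) is the KDR estimator on the rank scale, with reflection and a guarded denominator. For a discrete index one may instead average within its levels.

We measure the information lost by the index through

$$\omega(q)=\max\{|q_i-q_j|:W_{ij}>0\},$$

and call the index *asymptotically sufficient* if $\omega(q)\to0$. The variance and its estimate are

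$$v(q)=N^{-2}\sum_iw_i^2\sigma_i^2,\qquad \widehat v=N^{-2}\sum_{i\in s}w_i^2\{I_i-(W\widehat Q)_i\}^2 .$$

## 3 Asymptotic properties

We use two conditions, the first on the mechanism and the second on the tuning.

**(A1)** $V(1)=O(1)$.

**(A2)** $k\to\infty$ and $4^k=o(bn^{1/2})$.

**Theorem 1.** *Assume (A1).*

*(i) If $bn^{1/2}\to\infty$, the estimator with weights $w^1$ satisfies $\widehat F-\bar F=O_p(n^{-1/2})$, uniformly over $q\in[0,1]^N$.*

*(ii) Assume (A2), use the tuned weights, and fix $M<\infty$. The following holds uniformly over $q$ with $\omega(q)\le M\epsilon$ and $N^{-1}\sum_i\sigma_i^2\ge1/M$. The variable $nv(q)$ is bounded away from $0$ and $\infty$ in probability, $\widehat v/v(q)\to1$ in probability, and*

$$\widehat v^{-1/2}(\widehat F-\bar F)\to N(0,1)\quad\text{in distribution}.$$

No Lindeberg condition or central limit theorem is assumed for the mechanism, and $nv(q)$ may remain random in the limit. The optimization (1) itself makes each weight negligible.

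*Remark 1*—By (2), any prescribed rate $\omega(q)\to0$ is covered if $k$ grows slowly enough. For an explicit rule, suppose $bn^{1/2}\to\infty$ and $q_i$ is a fixed Hölder function of $z_i$, of unknown order. Suppose also that $\eta=\max\{\|z_i-z_j\|:W_{ij}>0\}\to0$. Then $k=\lfloor\log\log\min(bn^{1/2},1/\eta)\rfloor$ satisfies (A2) and gives $\omega(q)=o(\epsilon)$. Taking $z_i=S_i$ covers a sufficient working index.

If no sufficient index is known, take $z_i=x_i$. Partition the units into groups of size at least $Nn^{-1/4}$ with the smallest possible maximal diameter, and use the group label as the index. For i.i.d. covariates with compact support in $\mathbb R^d$, $\eta\to0$ almost surely. Indeed, finitely many cells of positive probability and arbitrarily small diameter carry all the mass.

*Remark 2*—Some restriction on $q$ is unavoidable in (ii). Suppose all units are observed except a fixed set of $\lceil N^{1/2}\rceil$. Then (A1) holds with $n=N$. Changing $q$ from $0$ to $1$ on that set shifts $N^{1/2}\bar F$ by at least one and leaves the law of the data unchanged. No estimator has a centered normal limit at the root-$N$ scale in both cases.

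*Remark 3*—The expansion behind (ii) can be made uniform in $y$. Suppose that $|Q(y|x_i)-Q(y'|x_i)|\le M|H(y)-H(y')|$ for a continuous distribution function $H$, and that $\sup_y\omega\{q(y)\}\le M\epsilon^2$. Under (A1) and (A2), the tuned weights give

$$\sup_y\Big|\widehat F(y)-\bar F(y)-N^{-1}\sum_iw_i\{I_i(y)-q_i(y)\}\Big|=o_p(n^{-1/2}).$$

The next theorem shows that no estimator can do without (A1). In the lower bounds, $T$ ranges over all estimators, and it suffices to consider responses with values in $\{y,y+1\}$.

**Theorem 2.** *For every $N$ and every mechanism,*

$$\frac{V(1)}{44}\le\inf_T\sup_{q\in[0,1]^N}nE(T-\bar F)^2\le\frac{V(1)}4 .$$

*Moreover, let the $x_i$ be distinct points of a fixed compact metric space. If some sequence of estimators has $nE(T-\bar F)^2=O(1)$ at each fixed continuous $Q(y|\cdot)$, then (A1) holds.*

The variance in Theorem 1 is also the best possible, including its constant.

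**Theorem 3.** *Assume (A1) and (A2), and use the tuned weights. Let $q^0\in[0,1]^N$ and $\mathcal B=\{q\in[0,1]^N:\|q-q^0\|_\infty\le\epsilon\}$. Uniformly over $q^0$ and over events $A$ determined by $s$,*

$$\inf_T\sup_{q\in\mathcal B}nE\{1_A(T-\bar F)^2\}=nE\{1_Av(q^0)\}+o(1). \tag{4}$$

*There are events $G$, determined by $s$ and free of $q^0$, with $\Pr(G)\to1$ and the following property. If $\omega(q^0)\le M\epsilon$ for a fixed $M$ and $A\subset G$, then $T=\widehat F$ attains (4).*

*Remark 4*—When $A$ is the whole space, the bound (4) is

$$\frac n{N^2}\sum_i\frac{q_i^0(1-q_i^0)}{\pi_i^*}+o(1),\qquad \frac1{\pi_i^*}=E(w_i^2).$$

This is the classical formula with *effective selection probabilities* $\pi_i^*$. They depend only on the mechanism and on $k$, so one weight system serves every threshold and every response law.

## 4 Applications to particular mechanisms

To verify (A1), it is enough to exhibit one good weight system. For example, suppose $\Pr(\delta_i=1|\delta_1,\dots,\delta_{i-1})\ge c>0$ and $n=N$. Dividing $\delta_i$ by this probability makes the $u_i$ martingale differences, so $V(1)\le2/c$. In the next two classes we also identify the variance.

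**Proposition 1.** *Let $c>0$ be fixed, and let $v$ use the tuned weights under (A2). Remainders are in $L^1$, uniformly in $q$.*

*(a) Suppose $\pi_i\ge cn/N$ and*

$$\sup_{\|g\|_\infty\le1}n\,\mathrm{var}\Big(N^{-1}\sum_i\delta_ig_i/\pi_i\Big)=O(1). \tag{5}$$

*Then (A1) holds and $nv=nN^{-2}\sum_i\sigma_i^2/\pi_i+o(1)$. Theorem 1(ii) and this formula also hold for the weights $\delta_i/\pi_i$. For these weights, (A2) and $\omega(q)\le M\epsilon$ can be replaced by $bn^{1/2}\to\infty$ and $\omega(q)\to0$.*

*(b) Let $n=N$. Suppose that, given an unobserved variable $U$ of any dimension, the $\delta_i$ are independent with probabilities $p_i(U)\ge c$. Then (A1) holds. If $p_i(U)$ is constant within each of $J=o(4^{-k}N)$ fixed groups of units, then $Nv=N^{-1}\sum_i\sigma_i^2/p_i(U)+o(1)$.*

Given $\pi_i\ge cn/N$, condition (5) holds whenever the indicators are pairwise nonpositively correlated, because then $\sum_{i,j}|\mathrm{cov}(\delta_i,\delta_j)|\le2n$. It also holds when $\delta$ is the end point of a finite martingale that starts at $(\pi_i)$ and moves at most $m=O(1)$ coordinates per step. In that case, orthogonality of the increments and the Cauchy–Schwarz inequality give $\mathrm{var}(g^T\delta)\le m\sum_ig_i^2\pi_i$. This covers the local pivotal method (Grafström, Lundström & Schelin, 2012). It also covers the fast cube method (Chauvet & Tillé, 2006) with boundedly many balancing variables, dropped one at a time in the landing phase.

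In case (a), let $n=N$ and let the $(X_i,Y_i)$ be i.i.d. Suppose that the hypotheses for normality hold almost surely and that $\max_i|\pi_i-\pi(X_i)|\to0$ almost surely. Since $\bar F-F(y)$ depends only on the covariates, conditional normality gives

$$N^{1/2}\{\widehat F-F(y)\}\to N\Big(0,\ \mathrm{var}\,Q(y|X)+E\frac{Q(y|X)\{1-Q(y|X)\}}{\pi(X)}\Big).$$

This is the limit of Hu et al. for a sufficient index, now under dependent sampling.

In the grouped model of case (b), the bound in Remark 4 has $E\{1/p_i(U)\}$ where the classical bound has $1/E\{p_i(U)\}$. Suppose each clinic retains its patients with probability $0.1$ or $0.9$, equally likely. The bound is then $25/9$ times the classical one, and no estimator attains the classical value over $\mathcal B$.

We finally return to independent missingness, where the index is unrestricted.

**Proposition 2.** *Let $(X_i,Y_i,\delta_i)$ be i.i.d. with $\Pr(\delta=1|X,Y)=\pi(X)$, and let $n=N$. Condition (A1) holds almost surely if $E\{1/\pi(X)\}<\infty$, and fails almost surely otherwise. In the first case take any fixed measurable index $S$, the weights $\delta_i/\pi(X_i)$, and the rank kernel with $h\to0$ and $Nh^2\to\infty$. Then $N^{1/2}\{\widehat F-F(y)\}$ is asymptotically centered normal with variance*

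$$F(y)\{1-F(y)\}+E\big[\{\pi(X)^{-1}-1\}\{1\{Y\le y\}-Q(y|S)\}^2\big]. \tag{6}$$

No density, smoothness or uniform lower bound on $\pi$ is needed. The restriction $Nh^3\to0$ of Hu et al. is replaced by $Nh^2\to\infty$. Their variance formula has $Q(y|S)\{1-Q(y|S)\}$ in place of the square in (6). That substitution is valid if $S$ is sufficient or $\pi(X)$ is a function of $S$, but not in general.

## 5 Discussion

For a known mechanism, condition (A1) is equivalent to root-$n$ estimability in mean square. With an asymptotically sufficient index and a nondegenerate response, it also yields a normal limit with the locally minimax variance.

The tuned weights require the joint law of the indicators, although first-order probabilities suffice in Proposition 1(a). They may be negative, so $\widehat F$ need not be monotone in $y$. Efficiency is proved for squared error on the neighborhoods (2), and the theory does not prescribe $k$ for a given sample. Estimated or misspecified mechanisms are not treated.

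## APPENDIX: PROOFS

Write $\xi_i=I_i-q_i$. For a random vector $u$ put $\|u\|_*^2=\max_{\Sigma\in\mathcal E}E(u^T\Sigma u)$. This defines a norm, and $\beta(w)=nN^{-2}\|u\|_*^2$. A positive semidefinite matrix $\Gamma$ with diagonal at most one becomes a correlation matrix when a nonnegative diagonal matrix is added. Hence, for every fixed $\Gamma\succeq0$,

$$E(u^T\Gamma u)\le\max_j\Gamma_{jj}\,\|u\|_*^2 . \tag{A.1}$$

In particular $E(u^Tg)^2\le\|g\|_\infty^2\|u\|_*^2$ for fixed $g$. Also $\|1_A\,\mathrm{diag}(d)u\|_*\le\|u\|_*$ for any event $A$ and fixed $d\in[0,1]^N$.

### A.1 The weights

For $d\in(0,1]^N$ and $\lambda>0$, consider

$$E\Big(\sum_id_iw_i^2+\lambda u^T\Sigma u\Big).$$

This is linear in $\Sigma\in\mathcal E$ and convex in $w$, which ranges over a finite-dimensional space. For each $\Sigma$, comparison with $w=0$ places the minimizer in the compact convex set $\{w:E\sum_id_iw_i^2\le\lambda N^2\}$. The minimax theorem therefore gives a saddle point $(w,\Sigma)$. Its first component minimizes $nN^{-2}E\sum_id_iw_i^2+\lambda\beta(w)$. It also minimizes the integrand for each $s$ of positive probability, so

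$$d_iw_i=-\lambda(\Sigma u)_i,\qquad i\in s. \tag{A.2}$$

**Lemma 1.** *The tuned weights $w$ satisfy:*

*(a) $\alpha(w)\le V(1)$ and $\lambda\beta(w)\le2V(1)/k$.*

*(b) $nN^{-2}E\max_iw_i^2\le\lambda^2\beta(w)$.*

*(c) For any weight system $w'$, any $d\in[0,1]^N$ and any event $A$ determined by $s$,*

$$\frac n{N^2}E\Big\{1_A\sum_id_i(w_i^2-w_i'^2)\Big\}\le2\lambda\big[\beta(w)+\{\beta(w)\beta(w')\}^{1/2}\big].$$

*Proof.* (a) The function $V$ is nondecreasing, which gives the first bound. For each candidate $\lambda$, inserting $w^\lambda$ into the problem at $\lambda/2$ gives $\lambda\beta(w^\lambda)\le2\{V(\lambda)-V(\lambda/2)\}$. The $k$ right-hand sides sum to at most $2V(1)$.

(b) Use (A.2) with $d=\mathbf 1$, together with $(\Sigma u)_i^2\le\Sigma_{ii}\,u^T\Sigma u$.

(c) For $t>0$ let $w_t=w+t1_A\,\mathrm{diag}(d)(w'-w)$, again a weight system. By (A.1),

$$\beta(w_t)^{1/2}\le\beta(w)^{1/2}+t\{\beta(w)^{1/2}+\beta(w')^{1/2}\}.$$

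Insert this in $\alpha(w)+\lambda\beta(w)\le\alpha(w_t)+\lambda\beta(w_t)$, divide by $t$, and let $t\downarrow0$. We obtain

$$0\le\frac n{N^2}E\Big\{1_A\sum_i2d_iw_i(w_i'-w_i)\Big\}+2\lambda\big[\beta(w)+\{\beta(w)\beta(w')\}^{1/2}\big].$$

Finally, $2w_i(w_i'-w_i)\le w_i'^2-w_i^2$. ∎

### A.2 An expansion for arbitrary weights

**Lemma 2.** *For any weight system and smoother, put $\gamma=\{1+\alpha(w)+\beta(w)\}/(bn^{1/2})$. There is an event $G$, determined by $s$ and free of $q$, with $\Pr(G)\ge1-\gamma$, such that for every $q$*

$$\widehat F-\bar F=N^{-1}\sum_iw_i\xi_i+N^{-1}u^T(q-W^2q)+\Delta,\qquad nE(1_G\Delta^2)\le10\gamma. \tag{A.3}$$

*Moreover, $E\|W\widehat Q-W^2q\|_\infty^2\le24\gamma^2$.*

*Proof.* Put $\kappa=1/(Nb)$, $B=\|u\|_*^2$, $m=Wq$ and $\bar r_i=\max(r_i,1/2)$. Define

$$Z_i=\sum_jW_{ij}(q_j-m_i)u_j,\qquad D^2=\sum_i(r_i-1)^2=\|Wu\|_2^2 .$$

Since $\sum_iW_{ij}^2\le\kappa$, (A.1) gives $ED^2\le\kappa B$ and $E\|Z\|_2^2\le\kappa B$. Since $Z_i=\sum_jW_{ij}w_jq_j-m_ir_i$,

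$$\widehat Q_i-m_i=\frac{\sum_jW_{ij}w_j\xi_j+Z_i}{\bar r_i}-m_i(1-2r_i)_+ . \tag{A.4}$$

We use the elementary bounds

$$|1/\bar r_i-1|\le2|r_i-1|,\qquad (1-2r_i)_+\le\min\{(r_i-1)^2,\ 2|r_i-1|\}.$$

Sum (A.4) over $i$, noting that $\sum_im_i=N\bar F$ and $\sum_iZ_i=u^T(q-W^2q)$. This gives the identity in (A.3) with

$$N\Delta=\sum_j\chi_jw_j\xi_j+\Delta_1,\qquad |\Delta_1|\le D(2\|Z\|_2+D). \tag{A.5}$$

Here $\chi_j=\sum_iW_{ij}(1/\bar r_i-1)$ and $\Delta_1$ are functions of $s$. Jensen's inequality gives $\chi_j^2\le4\kappa D^2$.

Let $G=\{D^2\le\kappa B/\gamma\}$, so that $\Pr(G)\ge1-\gamma$ by Markov's inequality. Given $s$, the $\xi_j$ are independent and centered, with variances at most $1/4$. Therefore

$$nE(1_G\Delta^2)\le\frac{\alpha\kappa^2B}{\gamma}+\frac{9n\kappa^2B^2}{\gamma N^2}=\frac{\alpha\beta+9\beta^2}{\gamma nb^2}\le10\gamma .$$

For the last claim, Jensen's inequality gives $\|W(\widehat Q-m)\|_\infty^2\le\kappa\|\widehat Q-m\|_2^2$. By (A.4),

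$$E\|\widehat Q-m\|_2^2\le12\kappa\Big(\tfrac14E\sum_jw_j^2+2B\Big).$$

The required expectation is thus at most $24(\alpha+\beta)/(nb^2)\le24\gamma^2$. ∎

### A.3 Proof of Theorem 1 and Remark 3

For (i), $\alpha+\beta=V(1)$, so $\gamma\to0$. The first two terms of (A.3) have second moments at most $\alpha/(4n)$ and $\beta/n$. This proves (i).

For (ii), take any sequence of admissible $q$. By Lemma 1, $\beta=O(4^k)$ and $\epsilon^2\beta\le2V(1)k^{-1/2}$. Hence

$$\alpha=O(1),\qquad \gamma\to0,\qquad \omega(q)^2\beta\to0,\qquad nN^{-2}E\max_iw_i^2\to0. \tag{A.6}$$

The rest of the proof uses only these properties of the weights. We have $\|q-W^2q\|_\infty\le2\omega(q)$, so (A.1) and (A.3) give

$$\widehat F-\bar F=N^{-1}\sum_iw_i\xi_i+o_p(n^{-1/2}).$$

Clearly $nEv\le\alpha/4$. For a lower bound on $v$, (A.1) and $\beta/n\le\gamma^2$ give

$$N^{-1}\sum_iw_i\sigma_i=N^{-1}\sum_i\sigma_i+o_p(1)\ge1/M+o_p(1).$$

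By the Cauchy–Schwarz inequality, $|s|\,v\ge(N^{-1}\sum_iw_i\sigma_i)^2$. Since $|s|=O_p(n)$, the variable $nv$ is bounded away from zero in probability.

Given $s$, the Berry–Esseen theorem bounds the Kolmogorov distance between $\sum_iw_i\xi_i/(Nv^{1/2})$ and $N(0,1)$ by a constant times $\max_i|w_i|/(Nv^{1/2})$. This tends to zero in probability by (A.6).

It remains to treat $\widehat v$. Lemma 2 and $\omega(q)\to0$ give $\|W\widehat Q-q\|_\infty=o_p(1)$, so

$$n\widehat v=nN^{-2}\sum_iw_i^2\xi_i^2+o_p(1).$$

Given $s$, the leading term has mean $nv$ and variance at most $(nN^{-2}\max_iw_i^2)(nN^{-2}\sum_iw_i^2)=o_p(1)$. Thus $\widehat v/v\to1$, and Slutsky's lemma proves (ii). ∎

For Remark 3, each $q_i$ is a function of $t=H(y)\in[0,1]$ that vanishes at $0$ and has derivative in $[0,M]$ almost everywhere. An absolutely continuous random vector function $f$ with $f(0)=0$ satisfies

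$$E\sup_t\|f(t)\|_2^2\le2\int_0^1\{E\|f(t)\|_2^2\,E\|f'(t)\|_2^2\}^{1/2}dt .$$

Apply this, with (A.1), to $f=n^{1/2}N^{-1}u^T(q-W^2q)$ and to $f=Z$. The bounds are $4M^2\epsilon^2\beta\to0$ and $2M\kappa B$, respectively. Symmetrization and Doob's inequality give

$$E\Big[\sup_y\Big\{\sum_j\chi_jw_j\xi_j(y)\Big\}^2\,\Big|\,s\Big]\le16\sum_j\chi_j^2w_j^2 .$$

Since $D$, $\chi$ and $G$ do not depend on $y$, (A.5) now yields $nE(1_G\sup_y\Delta^2)=O(\gamma)$. ∎

### A.4 A lower bound for each observed set

The next lemma applies the van Trees argument (Gill & Levit, 1995) to a bounded transform of a Gaussian vector with the least favorable correlation matrix.

**Lemma 3.** *Let $q^1$, $\rho>0$ and $d\in(0,1]^N$ be such that $q_i(1-q_i)\ge d_i$ throughout the cube $\|q-q^1\|_\infty\le\rho$. For $\theta>0$, let $(w',\Sigma)$ be a saddle point from A.1 with this $d$ and $\lambda=\theta^2\rho^2$. Put $u'=w'-\mathbf 1$ and*

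$$\Lambda(s)=\sum_id_iw_i'^2+\lambda u'^T\Sigma u' .$$

*There is a prior on the cube under which, for every estimator $T$ and every $s$ of positive probability,*

$$E\{(T-\bar F)^2\mid s\}\ge e^{-\theta^2}N^{-2}\Lambda(s).$$

*Proof.* Let $\zeta$ be standard normal in $\mathbb R^N$, independent of $s$, and set

$$q_i=q_i^1+\rho\sin\{\theta(\Sigma^{1/2}\zeta)_i\}.$$

Fix $s$, and put $z=-\lambda^{1/2}\Sigma^{1/2}u'$ and $g=-\lambda\Sigma u'$. The derivative of $q_i$ with respect to $\zeta$ in direction $z$ is

$$\dot q_i=g_i\cos\{\theta(\Sigma^{1/2}\zeta)_i\}.$$

By (A.2), $g_i=d_iw_i'$ for $i\in s$. Consequently

$$\sum_ig_i=(w'-u')^Tg=\Lambda(s),\qquad \|z\|_2^2+\sum_{i\in s}g_i^2/d_i=\Lambda(s).$$

The logarithmic derivative, in direction $z$, of the joint density of $\zeta$ and $(I_i)_{i\in s}$ is

$$\ell=-z^T\zeta+\sum_{i\in s}\frac{\dot q_i(I_i-q_i)}{q_i(1-q_i)} .$$

Its terms are orthogonal, so $E(\ell^2|s)\le\Lambda(s)$. By convexity we may take $T$ nonrandomized, and then it has finitely many values. Each $(\Sigma^{1/2}\zeta)_i$ is standard normal, so integration by parts in $\zeta$ gives

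$$E\{(T-\bar F)\ell\mid s\}=N^{-1}\sum_iE(\dot q_i|s)=e^{-\theta^2/2}\Lambda(s)/N .$$

The Cauchy–Schwarz inequality completes the proof. ∎

### A.5 Proof of Theorem 2

The estimator $1/2+N^{-1}\sum_iw_i^1(I_i-1/2)$ has error $N^{-1}\{\sum_iw_i^1\xi_i+u^T(q-\mathbf 1/2)\}$. By (A.1), its mean squared error is at most $V(1)/(4n)$.

Now consider any cube of radius $\rho$ inside $[1/4,3/4]^N$. Apply Lemma 3 with $\theta=1$ and $d_i=3/16\ge\rho^2$, and average over $s$. Since $\Sigma$ attains the maximum that defines $\beta(w')$, every estimator satisfies

$$\sup_{q\text{ in the cube}}nE(T-\bar F)^2\ge e^{-1}\rho^2V(1). \tag{A.7}$$

Taking $\rho=1/4$ gives the lower bound, because $16e<44$.

For the last assertion, let $\mathcal C$ be the complete metric space of continuous functions with values in $[1/4,3/4]$, under the supremum norm. For each $N$ the risk is continuous on $\mathcal C$. The closed sets $\{Q:\sup_NnE(T-\bar F)^2\le j\}$, $j=1,2,\dots$, cover $\mathcal C$. By Baire's theorem one of them has nonempty interior in $\mathcal C$. Moving an interior point slightly toward $1/2$, we find a function $Q^1$ and $\rho>0$ such that this set contains every continuous function within $\rho$ of $Q^1$.

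The $x_i$ are distinct, so by Tietze's theorem the values of these functions at $x_1,\dots,x_N$ fill a cube of radius $\rho$. Then (A.7) gives $V(1)\le ej/\rho^2$ for all $N$. ∎

### A.6 Proof of Theorem 3

*Lower bound.* Put $q^1=(\epsilon/2)\mathbf 1+(1-\epsilon)q^0$ and $\rho=\epsilon/4$. The cube of radius $\rho$ about $q^1$ lies in $\mathcal B\cap(0,1)^N$. Let $d_i>0$ be the minimum of $q_i(1-q_i)$ on this cube, so that $d_i\ge q_i^0(1-q_i^0)-\epsilon$.

Apply Lemma 3 with $\theta=4k^{-1/4}$, for which $\theta^2\rho^2$ equals the tuned $\lambda$. Since $d_i\le1$ and $\lambda\le1$, the weights $w'$ of that lemma satisfy $\lambda\beta(w')\le V(1)$. Lemma 1(a) and (c) give

$$\frac n{N^2}E\{1_A\Lambda(s)\}\ge\frac n{N^2}E\Big(1_A\sum_id_iw_i'^2\Big)\ge nE\{1_Av(q^0)\}-V(1)\{\epsilon+4/k+(8/k)^{1/2}\}.$$

As $e^{-\theta^2}\to1$ and $nEv(q^0)=O(1)$, the lower bound in (4) follows.

*Upper bound.* For $q\in\mathcal B$ we have $nE|v(q)-v(q^0)|\le\epsilon\alpha$. The estimator $N^{-1}\sum_i\{q_i^0+w_i(I_i-q_i^0)\}$ has error $N^{-1}\{\sum_iw_i\xi_i+u^T(q-q^0)\}$. Its normalized risk on $A$ is therefore at most $nE\{1_Av(q^0)\}+\epsilon\alpha+\epsilon^2\beta$. This proves (4).

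*Attainment.* Take $G$ from Lemma 2. On $\mathcal B$ we have $\omega(q)\le(M+2)\epsilon$. Hence the last two terms of (A.3), multiplied by $n^{1/2}1_G$, tend to zero in $L^2$ uniformly over $\mathcal B$. The first term has normalized second moment $nE\{1_Av(q)\}$ on $A$. Minkowski's inequality finishes the proof. ∎

### A.7 Proof of Proposition 1

Put $p_i=\pi_i$ in case (a) and $p_i=p_i(U)$ in case (b). Let $a_i=\delta_i/p_i$, and define $\alpha(a)$ and $\beta(a)$ by (1). Then $\alpha(a)\le1/c$.

In case (b), conditional independence gives $\beta(a)\le1/c$. In case (a) we use Gaussian rounding, as in proofs of Grothendieck's inequality. For $\Sigma\in\mathcal E$, take $\zeta\sim N(0,\Sigma)$ independent of $s$, and let $g_i=\sin\zeta_i$. Then $Eg_ig_j=e^{-1}\sinh\Sigma_{ij}$, so $Egg^T\succeq e^{-1}\Sigma$ by the Schur product theorem. Thus (5) gives $\beta(a)=O(1)$.

In both cases $E(a|s)$ is a weight system. By Jensen's inequality its $\alpha$ and $\beta$ are no larger than those of $a$. This proves (A1), and shows that the tuned weights satisfy $\alpha(w)\le\alpha(a)+O(\lambda)$. Since $w_ia_i=w_i/p_i$ and $Ea_i^2=E(1/p_i)$,

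$$\frac n{N^2}E\|w-a\|_2^2=\alpha(w)-\alpha(a)-\frac{2n}{N^2}E\sum_i\frac{u_i}{p_i}. \tag{A.8}$$

In case (a), (A.1) bounds the absolute value of the last term by $2c^{-1}\{\beta(w)/n\}^{1/2}\to0$. In case (b), let $u_{(1)},\dots,u_{(J)}$ be the group sums of $u$. Then

$$\Big|\sum_iu_i/p_i\Big|\le c^{-1}\Big(J\sum_lu_{(l)}^2\Big)^{1/2},\qquad E\sum_lu_{(l)}^2\le\|u\|_*^2,$$

the second inequality by (A.1). The last term of (A.8) is thus at most $2c^{-1}\{J\beta(w)/N\}^{1/2}\to0$ in absolute value.

So (A.8) tends to zero, and the Cauchy–Schwarz inequality gives $nv=nN^{-2}\sum_ia_i^2\sigma_i^2+o(1)$ in $L^1$. The leading term differs from $nN^{-2}\sum_i\sigma_i^2/p_i$ by

$$N^{-1}\sum_i(a_i-1)\frac{n\sigma_i^2}{Np_i}.$$

This has second moment $O(1/n)$, by (5) in case (a) and by conditional independence in case (b).

Finally, in case (a) we have $nN^{-2}\max_ia_i^2\le1/(c^2n)$. Hence the weights $a$ satisfy (A.6) whenever $bn^{1/2}\to\infty$ and $\omega(q)\to0$, and the proof of Theorem 1(ii) applies. ∎

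### A.8 Proof of Proposition 2

For $a_i=\delta_i/\pi_i$, conditionally on the covariates, $\alpha(a)+\beta(a)\le2N^{-1}\sum_i1/\pi_i$. This gives (A1) when $E(1/\pi)<\infty$.

Conversely, fix $L$ and put $t_i=\min(1/\pi_i,L)$. For any weight system, $E(w_i-t_i\delta_i)^2\ge0$ implies $Ew_i^2\ge t_i+2t_iEu_i$. By (A.1),

$$\alpha+\beta\ge N^{-1}\sum_it_i-2L(\beta/N)^{1/2}+\beta\ge N^{-1}\sum_it_i-L^2/N .$$

Hence $\liminf V(1)\ge E\min(1/\pi,L)$ almost surely. Letting $L\to\infty$ proves necessity.

For the limit law, put $\tilde q_i=Q(y|S_i)$. Given all the $S_i$, the matrix $W$ is fixed and the $q_i-\tilde q_i$ are independent, centered and bounded by one. Thus $E\{W(q-\tilde q)\}_i^2\le1/(Nb)\to0$.

Next, approximate $Q(y|S)$ in $L^1$ by a step function $f(S)$ with finitely many steps. Smoothing changes the vector $\{f(S_i)\}$ in only $O(Nh)$ coordinates, and $W$ is a contraction in $\ell^1$. It follows that $N^{-1}E\|W\tilde q-\tilde q\|_1\to0$. Together these facts give $N^{-1}E\|W^2q-\tilde q\|_1\to0$.

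Given the covariates, $N^{-1/2}\sum_i(a_i-1)(W^2q-\tilde q)_i$ is centered, with variance at most

$$LN^{-1}\|W^2q-\tilde q\|_1+N^{-1}\sum_i\pi_i^{-1}1\{\pi_i^{-1}>L\}.$$

Letting $N$ and then $L$ tend to infinity shows that this sum is $o_p(1)$. Lemma 2, applied conditionally with $\gamma\to0$ almost surely, now gives

$$\widehat F-F(y)=N^{-1}\sum_i\{I_i-F(y)+(a_i-1)(I_i-\tilde q_i)\}+o_p(N^{-1/2}).$$

The summands are i.i.d. and centered. Since $E(a_i-1|X_i,Y_i)=0$, their variance is (6). ∎
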